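# Encoding the Homomorphism Basis: Every Bit Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Bronstein, Ceylan and Lanzinger (2024) showed that a graph neural network gains more from the homomorphism basis of a graph motif parameter than from the parameter itself. They asked how the resulting counts should be encoded. We determine the leading term of the shortest possible encoding, for every finite basis of connected graphs and every level $k$ of the Weisfeiler–Leman hierarchy. To match the node-level basis on graphs with at most $n$ vertices, $k$-WL needs $(W_k+o(1))\log_2 n$ bits per node, where $W_k$ is an explicit integer read off from the blocks of the basis graphs. The lower bound holds for every isomorphism-invariant encoding, computable or not, and for any number of rounds. It is attained by pruning the basis and writing the remaining counts in binary. For message passing with cycles of length at most 8, the basis costs asymptotically $297\log_2 n$ bits, whereas the cycle counts cost $27\log_2 n$. The ratio grows superexponentially with the cycle length.

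## 1 Introduction

Message passing neural networks (MPNNs) cannot count cycles. A common remedy is to label each node with subgraph counts (Bouritsas et al., 2023) or homomorphism counts (Barceló et al., 2021). Jin et al. (2024) propose to inject the whole *homomorphism basis* of the target parameter. This gives more expressive models at essentially the same computational cost.

**How Much Has to Be Injected?** A basis can contain many patterns, and their counts can be very large. Jin et al. drop the patterns that the network can already count and experiment with encodings of the others. They leave the choice of encoding open. We ask how far any such reduction can go without losing expressiveness.

*Example 1.1.* The basis of the 5-cycle consists of $C_5$, the triangle, and the paw (a triangle with a pendant edge). The paw can be anchored in three ways, so there are five node-level counts. An anchored pattern on $p$ vertices has up to about $n^{p-1}$ homomorphisms, so storing all five takes about $15\log n$ bits. An MPNN can recover two of the paw counts from the triangle counts, which leaves $9\log n$ bits. △

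One might expect much larger savings, since a node does not need to store its own counts. The network can assemble them from labels spread over the graph.

*Example 1.2.* Label every vertex with the index of its automorphism orbit in a canonical ordering. This invariant encoding uses $\lceil\log n\rceil$ bits. On an asymmetric graph it allows 1-WL to recover the entire graph, and hence every count from every basis. △

We prove that $9\log n$ is nevertheless optimal in Example 1.1, and that the corresponding pruning rule is always optimal.

**Contributions.**

- We determine the optimal encoding length of the node-level basis of every connected graph motif parameter, for every $k$ (Theorem 4.2).
- The lower bound comes from a family of $k$-WL-equivalent graphs with polylogarithmically many orbits, whose counts vary almost as much as the upper bound permits (Theorem 4.3).
- We show that the basis can require superexponentially more space than the parameters it comes from (Section 4.3), and we also settle the graph-level case (Section 4.4).

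## 2 Related Work

Dvořák (2010) showed that $k$-WL determines the homomorphism counts of graphs of treewidth at most $k$. Neuen (2024), building on Roberson (2022), proved that it determines no others. Lanzinger and Barceló (2024) extended this to labeled motif parameters, and Zhang et al. (2024) to further architectures. These results, and Theorem 4.1 of Jin et al. (2024), are the closest predecessors of ours. They show that particular information is missing, while we measure how much must be supplied when it may take any form. Bao et al. (2025) compare homomorphism counts with specific structural encodings.

For $k=1$, our upper bound is essentially the pattern-tree argument of Barceló et al. (2021). The new part is the lower bound. It uses the gadgets of Cai, Fürer and Immerman (1992), the robber strategy of Dawar and Richerby (2007), a parity argument in the style of Roberson's oddomorphisms, and small spaces of limited independence (Alon et al., 1986). Compressed parity gadgets have previously given lower bounds on rounds, running time and witness size (Grohe et al., 2023; Curticapean et al., 2026). The latter work also uses linear codes.

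Erdős, Lovász and Spencer (1979) proved that the densities of connected patterns vary independently. Theorem 4.3 is an exact-count, node-level counterpart within one $k$-WL class. The lower bounds of Loukas (2020) restrict the depth and width of the network, both of which are unlimited here.

## 3 Background

**Graphs and Counts.** Graphs are finite and simple, and logarithms are binary. An *anchored* graph has one marked vertex. We write $\mathsf{Hom}(F,G,v)$ for the number of homomorphisms from $F$ to $G$ that send the anchor to $v$, and $\mathsf{Sub}(F,G,v)$ for the corresponding subgraph count.

A *basis* is a finite set $\mathcal H$ of pairwise non-isomorphic connected graphs. The support of a connected graph motif parameter is a basis. In particular, the basis of $\mathsf{Sub}(F,\cdot)$ for connected $F$ is the set $\mathsf{Spasm}(F)$ of its loop-free quotients (Curticapean et al., 2017). The *basis vector* $\mathbb B_{\mathcal H}(G,v)$ lists $\mathsf{Hom}(F,G,v)$ for all anchorings $F$ of all graphs in $\mathcal H$. Asymptotic constants may depend on $\mathcal H$ and $k$.

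**Weisfeiler–Leman.** We write $\equiv_k$ for equivalence of vertex-labeled graphs under folklore $k$-WL, where $k\ge1$. Equivalently, Duplicator wins the bijective $(k+1)$-pebble game (Cai et al., 1992; Hella, 1996). In each round Spoiler lifts a pebble pair, Duplicator chooses a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator wins if the pebbles always define a label-preserving partial isomorphism.

**Encodings.** A *$b$-bit encoding* $\chi$ assigns a string $\chi(G,v)\in\{0,1\}^b$ to every vertex of every graph with at most $n$ vertices, invariantly under isomorphism. It *suffices* for a node feature $\mathbf g$ if, for all such graphs,
$$(G,\chi)\equiv_k(G',\chi)\quad\Longrightarrow\quad(G,\mathbf g)\equiv_k(G',\mathbf g).$$
Let $\mathsf{bits}_k(\mathbf g,n)$ be the least $b$ for which some encoding suffices. The encoding may inspect the whole graph and depend on $n$. This covers any deterministic invariant normalization, hash or sinusoidal encoding stored at finite precision.

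**Branches.** For a vertex $x$ of a connected graph $H$ and a component $C$ of $H-x$, the graph $H[C\cup\{x\}]$ anchored at $x$ is a *branch* of $H$. Its anchor lies in a unique block of the branch, called its *head*. The branch is *$k$-hard* if its head has treewidth greater than $k$. In that case the head is 2-connected.

Let $\mathcal P_k$ be the set of $k$-hard branches of graphs in $\mathcal H$, up to anchored isomorphism, and put
$$W_k=\sum_{P\in\mathcal P_k}\bigl(|V(P)|-1\bigr).$$
We call $\mathcal H$ *branch-closed* if the underlying graph of every $P\in\mathcal P_k$ belongs to $\mathcal H$.

In Example 1.1, $\mathcal P_1$ consists of the triangle, the paw anchored at a vertex of degree two, and $C_5$. Thus $W_1=2+3+4=9$.

## 4 The Homomorphism Basis, Bit by Bit

Proofs not given in this section appear in Appendix A.

### 4.1 It Can Be Pruned

Blocks of small treewidth around the anchor can be left to the network, even when the pattern as a whole has large treewidth.

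**Proposition 4.1.** *The counts $(\mathsf{Hom}(P,G,v))_{P\in\mathcal P_k}$ suffice for $\mathbb B_{\mathcal H}$. Hence $\mathsf{bits}_k(\mathbb B_{\mathcal H},n)\le\lceil W_k\log n\rceil$.*

### 4.2 It Cannot Be Compressed Further

**Theorem 4.2.** *For every basis $\mathcal H$ and every $k\geq 1$,*
$$W_k\log n-\mathrm{err}(n)\ \le\ \mathsf{bits}_k(\mathbb B_{\mathcal H},n)\ \le\ \lceil W_k\log n\rceil,$$
*where $\mathrm{err}(n)=O(\log n/\log\log n)$. If $\mathcal H$ is branch-closed, then $\mathrm{err}(n)=O(\log\log n)$.*

An invariant encoding can store only one label per orbit. We therefore construct graphs with few orbits, almost all of which carry nearly the maximum amount of information hidden from $k$-WL.

**Theorem 4.3.** *Suppose $W_k>0$. For every sufficiently large $n$ there is a family of graphs on a common set of at most $n$ vertices, partitioned into $q\le(\log n)^{O(1)}$ classes, such that:*

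1. *In every graph of the family, each class lies within an automorphism orbit.*
2. *The graphs are pairwise $k$-WL-equivalent, even when each vertex is labeled with its class.*
3. *The set $\{\mathbb B_{\mathcal H}(G,v):v\in V(G)\}$ takes at least $2^{q(W_k\log n-\mathrm{err}(n))}$ values over the family, with $\mathrm{err}(n)$ as in Theorem 4.2.*

*Proof of Theorem 4.2.* The upper bound is Proposition 4.1. For the lower bound, assume $W_k>0$ and let $\chi$ be a sufficient $b$-bit encoding. By (1), it labels the classes in one of $2^{bq}$ ways. By (2), two graphs with the same labeling are equivalent with $\chi$. Sufficiency then forces them to have the same set of basis vectors. Now (3) gives $b\ge W_k\log n-\mathrm{err}(n)$. ∎

The lower bound therefore already applies to the task of telling apart graphs with different sets of basis vectors. It holds for every architecture bounded by $k$-WL, with or without global readout. It also rules out a more economical choice of patterns.

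**Corollary 4.4.** *Suppose that the homomorphism, subgraph or induced subgraph counts of anchored patterns $F_1,\dots,F_t$ suffice for $\mathbb B_{\mathcal H}$ for all $n$. Then $\sum_i(|V(F_i)|-1)\ge W_k$. The homomorphism counts of $\mathcal P_k$ attain equality.*

*Proof.* These counts fit in $\sum_i(|V(F_i)|-1)\log n+O(1)$ bits. Apply Theorem 4.2 and let $n$ tend to infinity. The last statement is Proposition 4.1. ∎

### 4.3 It Costs Far More Than the Parameter

The same construction gives the cost of the subgraph counts themselves.

**Proposition 4.5.** *Let $F_1,\dots,F_t$ be pairwise non-isomorphic anchored 2-connected graphs of treewidth greater than $k$, and let $\mathbf g=(\mathsf{Sub}(F_i,\cdot,\cdot))_i$. Then*
$$\mathsf{bits}_k(\mathbf g,n)=\sum_i(|V(F_i)|-1)\log n\ \pm\ O(\log\log n).$$

For MPNNs, the counts of $C_3,\dots,C_\ell$ thus cost about $\left(\binom{\ell}{2}-1\right)\log n$ bits. Their joint basis is $\mathcal H_\ell=\bigcup_{i=3}^{\ell}\mathsf{Spasm}(C_i)$.

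**Proposition 4.6.** *The basis $\mathcal H_\ell$ is branch-closed. For fixed $k$, it has $W_k=\ell^{(1+o(1))\ell}$ as $\ell\to\infty$.*

So although the basis has no overhead in the running-time sense of Jin et al., its overhead in space is superexponential in $\ell$ under every encoding.

*Example 4.7.* For ZINC, Jin et al. use $\mathcal H_8$, which has 118 anchorings. Exactly 64 of these are 1-hard branches, and $W_1=297$ (Appendix B). The six cycle counts cost $(27+o(1))\log n$ bits. In the worst case over all graphs, the basis is therefore asymptotically eleven times as expensive. △

### 4.4 It Is Also Incompressible at Graph Level

For a single label attached to the whole graph, a much simpler construction suffices.

**Proposition 4.8.** *Let $V_k$ be the sum of $|V(H)|$ over all $H\in\mathcal H$ of treewidth greater than $k$. On graphs with at most $n$ vertices, the shortest graph invariant that determines $(\mathsf{Hom}(H,G))_{H\in\mathcal H}$ together with the $k$-WL class of $G$ has $V_k\log n\pm O(1)$ bits.*

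This quantifies the separation of Jin et al. Within a $k$-WL class, a motif parameter with support $\mathcal H$ takes only $O(n^p)$ values, where $p$ is the largest summand of $V_k$. At least $(V_k-p)\log n-O(1)$ bits of the basis are therefore still missing after the parameter has been injected.

## 5 Discussion and Future Work

Up to lower-order terms, the best way to shorten the homomorphism basis is to keep its $k$-hard branches. In particular, no fixed number of fixed-precision channels preserves its expressiveness when $W_k>0$.

These are worst-case statements about exact expressiveness under one deterministic encoding. They do not address randomized encodings, approximate counts, or ease of training. For graphs of maximum degree $\Delta$ and any size, the optimum is $(W_k+o(1))\log\Delta$ as $\Delta\to\infty$. The upper bound has the same proof, and the lower bound follows by taking $n=\Delta$. The exact second-order term remains open, as does the analogous question for edge labels.

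## A Technical Details

### A.1 Proposition 4.1

We use the rooted form of Dvořák's theorem (Dvořák, 2010; see Lanzinger and Barceló, 2024, for labels). If Duplicator wins from a position containing $(v,v')$, then every vertex-labeled anchored graph of treewidth at most $k$ has equally many label-preserving homomorphisms to $(G,v)$ and $(G',v')$.

Let $F$ be an anchoring of a graph in $\mathcal H$. Starting from the anchor, repeatedly add any block of treewidth at most $k$ that meets the part already chosen. The resulting graph $K$ has treewidth at most $k$. The graph $F$ is obtained from $K$ by attaching $k$-hard branches $P_i$ at vertices $x_i$. Hence
$$\mathsf{Hom}(F,G,v)=\sum_{\varphi}\prod_i\mathsf{Hom}(P_i,G,\varphi(x_i)),$$
where $\varphi$ ranges over the homomorphisms from $K$ to $G$ sending the anchor to $v$.

Label the vertices of $G$ with their $\mathcal P_k$-counts. The right side is then a linear combination of label-preserving counts from labelings of $K$. A winning strategy for these labels therefore pebbles only pairs with equal basis vectors, so it also wins with the labels $\mathbb B_{\mathcal H}$.

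Finally, $0\le\mathsf{Hom}(P,G,v)\le(n-1)^{|V(P)|-1}$, so there are at most $n^{W_k}$ labels. ∎

### A.2 Theorem 4.3

Write $\mathcal P=\mathcal P_k$ and $W=W_k$. Fix $m\ge k+2$ such that every graph in $\mathcal H$ has at most $m$ vertices, and put $D=m^2$. Let $L$ be a large integer.

We build a graph $G_T$ from a binary matrix $T$ with $WL$ columns. Each row has its own vertex class, and the counts at that class will determine the row. All rows share a small number of auxiliary classes.

We identify sets with vectors over $\mathbb F_2$. For an edge set $R$, let $\partial R$ be its set of odd-degree vertices. Let $\mathrm{Cyc}(B)=\ker\partial$ be the cycle space of a graph $B$. We use two elementary facts.

**(F1)** For all $N$ and $t$ there are $N$ vectors in some $\mathbb F_2^d$, with $2^d\le2(N+1)^t$, of which any $t$ or fewer are linearly independent. Choose them greedily, avoiding all sums of fewer than $t$ earlier vectors.

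**(F2)** If $B$ is 2-connected, every even set of edges at a vertex is the restriction of an element of $\mathrm{Cyc}(B)$. Indeed, any two edges at that vertex lie on a common cycle.

**The Matrices.** The set of columns is
$$J=\{(P,h):P\in\mathcal P,\ 0\le h<(|V(P)|-1)L\},\qquad N=|J|=WL.$$
A matrix $T\in\mathbb F_2^{[s]\times J}$ is *balanced* if
$$\sum_{z\in[s]}(-1)^{\sum_{j\in A}T_{z,j}}=0\qquad\text{for all }A\subseteq J\text{ with }1\le|A|\le D.\tag{1}$$
Adding the same vector to every row preserves balance.

**Lemma A.1.** *For some $s$ with $N^4\le s\le L^{O(1)}$, there are at least $2^{s(N-1)}$ balanced matrices with $s$ rows.*

*Proof.* Put $\rho=(N+1)^D$ and consider matrices with $\rho^2$ rows. There are at most $\rho$ sums in (1), and each takes at most $\rho^2+1\le2^\rho$ values. Thus some set $\mathcal M$ of at least $2^{\rho^2(N-1)}$ such matrices has the same sums $\sigma_A$.

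By (F1), choose $\mu_j\in\mathbb F_2^{d'}$ for $j\in J$, any $D$ of them independent, with $2^{d'}\le2\rho$. For every $a\in\mathbb F_2^{d'}$, choose a member of $\mathcal M$ and add $(\langle a,\mu_j\rangle)_j$ to each of its rows. Stack these matrices. The sum for $A$ becomes
$$\sigma_A\sum_a(-1)^{\langle a,\sum_{j\in A}\mu_j\rangle}=0.$$
With $s=2^{d'}\rho^2$, this gives $|\mathcal M|^{2^{d'}}\ge2^{s(N-1)}$ balanced matrices. ∎

Fix this value of $s$.

**The Frame.** Add a separate column $*=(K_m,0)$, whose entries $T_{z,*}$ are always zero. Its only purpose is to make all counts positive.

For each $j=(P,h)\in J\cup\{*\}$, take a fresh copy $P_j$ of $P$, with anchor $r_j$ and head $B_j$. Write $E(x)$ for the set of edges of $P_j$ at $x$. Fix an edge $e_j\in E(r_j)$ and a spanning tree of $P_j$. Choose subspaces $Y_e\le\mathbb F_2^L$ for the tree edges, with dimensions summing to $h$. Put $Y_e=\mathbb F_2^L$ for the other edges.

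By (F1), there is $d$ with $2^d\le L^{O(1)}$ for which we can choose:

- vectors $\lambda_{z,x}\in\mathbb F_2^d$, for all rows $z$ and vertices $x$ of the graphs $P_j$, any $D$ of which are independent;
- linear maps $C_{z,j}:\mathbb F_2^d\to\mathrm{Cyc}(B_j)$, any $D$ of which are jointly surjective.

For the second item, each cycle space has dimension at most $D$, so we take the coordinate functionals from (F1) with $t=D^2$.

A *site* is a row or a non-anchor vertex of some $P_j$. The *frame* has vertices $(\text{site},u)$ with $u\in\mathbb F_2^d$. It is the union of the following *tiles*. For each row $z$, column $j$ and $u\in\mathbb F_2^d$, the tile $(z,j,u)$ is the copy of $P_j$ given by
$$r_j\mapsto(z,u+\lambda_{z,r_j}),\qquad x\mapsto(x,u+\lambda_{z,x})\quad(x\ne r_j).$$

The tiles through a given frame vertex have distinct pairs $(z,j)$. Moreover, **two distinct frame vertices lie in at most one common tile**. At least one of them has a site $x$ that is not a row, and this determines $j$. If the other site is a row, it determines $z$. If it is another vertex $x'$, the sum $\lambda_{z,x}+\lambda_{z,x'}$ of their coordinates determines $z$, by independence. In either case $u$ is then determined.

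Every frame edge consequently has a unique *type* $(z,e)$, consisting of its tile's row and the corresponding edge of $P_j$.

**The Graphs.** A *class* is either a row $z$, or a pair $(x,\omega)$ with $x$ a non-row site and $\omega$ an even subset of $E(x)$. For a row class we set $\omega=0$. There are $q=s+O(L)$ classes.

The vertices of $G_T$ are the tuples $(c,u,a,y)$, where $c$ is a class, $u,a\in\mathbb F_2^d$ and $y\in\mathbb F_2^L$. Such a vertex lies *over* the frame vertex $(\text{site of }c,u)$. Two vertices are adjacent if they lie over the ends of a frame edge, say of type $(z,e)$ with $e\in E(P_j)$, and satisfy
$$y+y'\in Y_e,\qquad \omega(e)+\omega'(e)+C_{z,j}(a+a')(e)=T_{z,j}\,[e=e_j].\tag{2}$$

The graph has $q\,2^{2d+L}\le2^LL^{O(1)}$ vertices. Translating $(u,a,y)$ by the same vector at all vertices is an automorphism. This proves part (1) of the theorem.

Every vertex of a row class lies in an $m$-clique: use its tile in column $*$, with $\omega=0$ and constant $a,y$.

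**Lemma A.2.** *With vertices labeled by their classes, $G_0\equiv_kG_T$ for every $T$.*

*Proof.* Since $B_j$ has treewidth greater than $k$, it has a haven of order $k+2$ (Seymour and Thomas, 1993). This assigns to each $X\subseteq V(B_j)$ with $|X|\le k+1$ a component $\beta_j(X)$ of $B_j-X$, such that $X\subseteq X'$ implies $\beta_j(X')\subseteq\beta_j(X)$.

Call a frame vertex *occupied* if a pebble lies over it. Duplicator keeps a shift $\eta_\xi\in\mathbb F_2^d$ for each occupied frame vertex $\xi$. She answers $(c,u,a,y)$ over $\xi$ by $(c,u,a+\eta_\xi,y)$.

Consider a tile $(z,j,u)$, identify it with $P_j$, and put $t=T_{z,j}$. Let $X$ be the set of occupied vertices of its head. For $x\in X$, define
$$\gamma_x=\bigl(C_{z,j}(\eta_x)\cap E(x)\bigr)+t\,[x=r_j]\,\{e_j\}.$$
The tile is *safe* if there are $x^*\in\beta_j(X)$ and $R\subseteq E(B_j)$ with
$$\partial R=t\bigl(\{r_j\}+\{x^*\}\bigr),\qquad R\cap E(x)=\gamma_x\quad\text{for all }x\in X.$$

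If all tiles are safe, the pebbles define a partial isomorphism. For a head edge $e=xx'$ with both ends occupied, the equality $\gamma_x(e)=\gamma_{x'}(e)$ says
$$C_{z,j}(\eta_x+\eta_{x'})(e)=t\,[e=e_j].$$
This is exactly the change in (2) from $G_0$ to $G_T$. For edges outside the head, (2) involves neither $a$ nor $T$.

Safety has three properties.

(a) *Lifting a pebble preserves it*, since $\beta_j(X)$ can only grow.

(b) *A tile with $|X|\le1$ is safe for every shift.* Choose $x^*\in\beta_j(X)$ and let $R$ be $t$ times the edge set of a path in $B_j$ from $r_j$ to $x^*$. If $X=\{x\}$, then $R\cap E(x)$ and $\gamma_x$ both have parity $t[x=r_j]$. By (F2), adding a cycle-space element to $R$ makes them equal.

(c) *If a tile is safe, $|X|\le k$, and a further head vertex $x$ becomes occupied, then some value of $C_{z,j}(\eta_x)$ keeps it safe.* Choose $x^{**}\in\beta_j(X\cup\{x\})$. Add to $R$ the edge set of a path from $x^*$ to $x^{**}$ inside $\beta_j(X)$, multiplied by $t$. No edge at $X$ changes. Since $x\ne x^{**}$, the set $(R\cap E(x))+t[x=r_j]\{e_j\}$ is now even. Extend it by (F2) to obtain the required value.

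When Duplicator chooses her bijection, at most $k$ frame vertices are occupied. She keeps their shifts. For each other frame vertex $\xi$, at most $k$ tiles contain both $\xi$ and an occupied vertex, and these tiles have distinct pairs $(z,j)$. By joint surjectivity, one shift $\eta_\xi$ satisfies (c) in all of them that have $\xi$ in their head. The other tiles through $\xi$ either keep their set $X$ or are covered by (b).

These shifts define a class-preserving bijection, and all tiles remain safe after any choice by Spoiler. ∎

This proves part (2). We turn to the counts. Write $\mathsf{Hom}(Q,G_T,z)$ for the common value of the count on row class $z$, and $T_z$ for row $z$ of $T$.

**Lemma A.3.** *For every connected anchored graph $Q$ with at most $m$ vertices, there is a function $f_Q:\mathbb F_2^J\to\mathbb Z_{>0}$ such that $\mathsf{Hom}(Q,G_T,z)=f_Q(T_z)$ for every balanced $T$ and every row $z$.*

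*Proof.* Give the anchor coordinates $u=0$ and $y=0$, and average over its coordinate $a$. Group the homomorphisms by their projection $\varphi$ to the frame. Under $\varphi$, each edge $g$ of $Q$ has a type $(z_g,e_g)$ and a column $j_g$.

Expand each parity condition in (2) using $[\theta=0]=\frac12(1+(-1)^\theta)$. With $t_{z,j}=(-1)^{T_{z,j}}$, we obtain
$$\mathsf{Hom}(Q,G_T,z)=2^{-|E(Q)|}\sum_\varphi\nu(\varphi)\sum_{S\subseteq E(Q)}\varepsilon(\varphi,S)\prod_{\substack{g\in S\\e_g=e_{j_g}}}t_{z_g,j_g}.\tag{3}$$
Here $\nu(\varphi)$ counts the choices of $(\omega_v,a_v,y_v)$ at the non-anchor vertices $v$, subject only to the conditions on $y$. The factor $\varepsilon(\varphi,S)$ is 1 if, for every $v\in V(Q)$, the linear form
$$\sum_{g\in S,\ g\ni v}\bigl(\omega_v(e_g)+C_{z_g,j_g}(a_v)(e_g)\bigr)\tag{4}$$
vanishes for all admissible $\omega_v,a_v$. Otherwise it is 0. Thus (3) is a polynomial of degree at most $D$ in the signs $t_{z,j}$.

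We claim that this polynomial is unaffected by renaming the rows. Since $Q$ is connected, $\varphi$ is determined by the sites of the vertices and the types of the edges. An assignment of sites and types defines a homomorphism exactly when:

- each edge of type $(z',xx')$ joins the sites that $x$ and $x'$ have in a tile of row $z'$; and
- around every cycle of $Q$, the vectors $\lambda_{z',x}+\lambda_{z',x'}$ of its edges sum to zero.

The latter sum has at most $2m\le D$ terms. It therefore vanishes exactly when every index $(z',x)$ occurs an even number of times. Both conditions are preserved by permutations of the rows, and so is $\nu$. The same holds for $\varepsilon$, because (4) involves at most $D$ of the maps $C$, whose values can be prescribed independently.

Consequently, (3) is one fixed polynomial in row $z$ and the remaining rows, and it is symmetric in the remaining rows. It is therefore a polynomial in the signs of row $z$ and the power sums
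$$\sum_{z'\ne z}\prod_{j\in J}t_{z',j}^{\alpha_j},\qquad\sum_j\alpha_j\le D.$$
Indeed, symmetrizing a monomial gives a sum over distinct rows, and inclusion–exclusion expresses it through products of such sums.

For balanced $T$, each power sum equals $s-1$ if all $\alpha_j$ are even, and $-\prod_jt_{z,j}^{\alpha_j}$ otherwise. Hence the count depends only on $T_z$. Every vector occurs as a row of a balanced matrix, by translation. Positivity follows from the $m$-clique. ∎

Write $\|Q\|=|V(Q)|+|E(Q)|$, and let $\mathbf 1_j$ be the unit vector of column $j$.

**Lemma A.4.** *Let $j=(P,h)\in J$, and let $Q$ be as in Lemma A.3 with $\|Q\|\le\|P\|$. Then*
$$f_Q(\tau)-f_Q(\tau+\mathbf 1_j)=\begin{cases}c_P\,2^h(-1)^{\tau_j}&\text{if }Q\simeq P\text{ as anchored graphs},\\0&\text{otherwise,}\end{cases}$$
*where $c_P>0$ does not depend on $h$ or $\tau$.*

*Proof.* Choose a balanced $T$ with $T_z=\tau$, and flip its entire column $j$. The result is balanced. The required difference is therefore twice the sum of those terms of (3) in which an odd number of edges $g\in S$ have $e_g=e_j$.

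Consider such a term with $\varepsilon=1$. For $e\in E(P_j)$, put $n_e=|\{g\in S:e_g=e\}|$. Let $x$ be a non-anchor vertex of $P_j$, and let $v\in V(Q)$ have site $x$. The form (4) vanishes for $a_v=0$ and every even $\omega_v$. Hence the numbers
$$|\{g\in S:g\ni v,\ e_g=e\}|,\qquad e\in E(x),$$
all have the same parity. Each edge $g$ with $e_g\in E(x)$ has exactly one end at site $x$. Summing over these vertices $v$ shows that all $n_e$ with $e\in E(x)$ have the same parity.

The graph $P_j-r_j$ is connected and $n_{e_j}$ is odd. Thus every $n_e$ is odd. It follows that $Q$ has an edge for each edge of $P_j$, and a vertex at each non-anchor site of $P_j$. In addition, its anchor has the row site $z$.

Since $\|Q\|\le\|P\|$, these are all the vertices and edges of $Q$. So $S=E(Q)$, and the sites define an anchored isomorphism $Q\to P_j$. The unique edge with $e_g=e_j$ meets the anchor, so it has row $z$. The sign of the term is therefore $(-1)^{\tau_j}$.

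For every such term there are exactly $2^h$ choices of the $y$-coordinates, by the choice of the spaces $Y_e$. The remaining factor in $\nu$ does not depend on $h$. Nor does the number of these terms, by the descriptions of $\varphi$ and $\varepsilon$ in Lemma A.3.

Finally, such a term exists when $Q\simeq P$. Map $Q$ onto the tile of row $z$ and column $j$ through $(z,0)$. At the vertex corresponding to $x$, the form (4) equals $|\omega_v|+|C_{z,j}(a_v)\cap E(x)|$, which is even. ∎

**Lemma A.5.** *The map $\tau\mapsto(f_P(\tau))_{P\in\mathcal P}$ is injective.*

*Proof.* Let $\tau\ne\tau'$. Among the branches $P$ such that they differ in some column $(P,h)$, choose one with least $\|P\|$. Change $\tau$ into $\tau'$ one coordinate at a time. By Lemma A.4, $f_P(\tau)-f_P(\tau')$ is $c_P$ times a nonempty signed sum of distinct powers of two. It is therefore nonzero. ∎

**Completing the Proof.** Choose $L=\log n-O(\log\log n)$ so that the graphs have at most $n$ vertices. The family consists of the graphs $G_T$ with $T$ balanced. It remains to prove part (3).

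By Lemma A.3, the basis vector at a row class is a function of that row. Let $\delta$ be the largest number of vectors $\tau\in\mathbb F_2^J$ that give the same basis vector.

If $\mathcal H$ is branch-closed, every $f_P(\tau)$ is an entry of the basis vector. Then $\delta=1$ by Lemma A.5.

In general, each $P\in\mathcal P$ is a branch of some $H\in\mathcal H$ at some vertex $x$. The count of $H$ anchored at $x$ is the product of the counts of its branches at $x$. Thus $f_P(\tau)$ divides a specified entry of the basis vector, and this entry lies between 1 and $n^m$. Such an integer has at most $2^{O(\log n/\log\log n)}$ divisors (Hardy and Wright, 1979, Theorem 317). Lemma A.5 now gives $\log\delta=O(\log n/\log\log n)$.

Each $G_T$ has at most $q$ different basis vectors. Given this set, each row of $T$ has at most $q\delta$ possibilities. By Lemma A.1, the number of different sets is at least $2^{s(N-1)}/(q\delta)^s$. Since $q-s=O(L)$ and $q\ge N^4$, the logarithm of this number is at least
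$$s\bigl(N-1-\log(q\delta)\bigr)\ \ge\ q\bigl(N-2-\log(q\delta)\bigr)$$
for large $L$. Substituting $N=WL$ and $\log q=O(\log\log n)$ proves part (3). ∎

### A.3 Propositions 4.5, 4.6 and 4.8

*Proof of Proposition 4.5.* The upper bound follows by storing the counts. For the lower bound, run the construction with $\mathcal P=\{F_1,\dots,F_t\}$.

The count $\mathsf{Sub}(F_i,G,v)$ is a nonzero multiple of $\mathsf{Hom}(F_i,G,v)$ plus a linear combination of homomorphism counts of proper anchored quotients (Jin et al., 2024, Theorem 4.5 and its proof). These quotients are connected and have smaller $\|\cdot\|$. By Lemma A.4, they contribute nothing to the difference considered in Lemma A.5. Hence the subgraph counts at a row class determine the row. The final count and the proof of Theorem 4.2 apply with $\delta=1$. ∎

*Proof of Proposition 4.6.* A connected graph belongs to $\mathcal H_\ell$ exactly when a closed walk of length between 3 and $\ell$ covers all its edges. Deleting the excursions outside a $k$-hard branch leaves such a walk for the branch. Thus $\mathcal H_\ell$ is branch-closed. Counting vertex partitions of the cycles gives $W_k\le\ell^{\ell+2}$.

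For the lower bound, let $\ell$ be large and put $p=\lfloor\ell/\log\ell\rfloor$. Fix a Hamilton cycle and an edge-disjoint Hamilton path in $K_p$. Take the cycle and any $\ell-2p$ edges outside both. Add the subset of the path that makes all degrees even.

The resulting graph is 2-connected and Eulerian, with between $\ell-p$ and $\ell$ edges. It belongs to $\mathcal H_\ell$, and its treewidth exceeds $k$ because $\ell-p>kp$. Each of its anchorings is therefore a $k$-hard branch. At least $p^2/3$ edges are available for the free choice, so the number of isomorphism types obtained is at least
$$\frac1{p!}\left(\frac{p^2}{3\ell}\right)^{\ell-2p}=\ell^{(1-o(1))\ell}.\qquad∎$$

*Proof of Proposition 4.8.* For the upper bound, store the counts of the graphs of treewidth greater than $k$. Dvořák's theorem supplies the others.

For each $H\in\mathcal H$ of treewidth greater than $k$, let $X_0(H)$ and $X_1(H)$ be its untwisted and twisted CFI graphs. They are $k$-WL-equivalent (Neuen, 2024). By Theorem 3.13 of Roberson (2022), they have different homomorphism counts from $H$. They have equal counts from every graph that admits no homomorphism to $H$ surjective on both vertices and edges.

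Replacing each vertex by $2^i$ independent twins multiplies $\mathsf{Hom}(F,\cdot)$ by $2^{i|V(F)|}$. By Dvořák's theorem, these blow-ups and disjoint unions preserve $\equiv_k$.

For each such $H$ and each $0\le i<L$, choose a digit $0\le a_{H,i}<2^{|V(H)|}$. Take $a_{H,i}$ copies of the $2^i$-fold blow-up of $X_1(H)$, and $2^{|V(H)|}-1-a_{H,i}$ copies of that of $X_0(H)$. The disjoint union of all these graphs has $O(2^L)$ vertices, and its $k$-WL class does not depend on the digits.

If two digit systems differ, choose $H$ with least $\|H\|$ at which they do. Their counts from $H$ differ by a nonzero multiple of
$$\sum_i(a_{H,i}-a'_{H,i})\,2^{i|V(H)|}\ne0.$$
One $k$-WL class therefore contains $2^{V_kL}$ different count vectors. Take $L=\log n-O(1)$. ∎

## B The Cycle Basis Used on ZINC

A connected graph $F$ with at least one edge belongs to $\mathcal H_8$ exactly when some $Z\in\mathrm{Cyc}(F)$ satisfies $2|E(F)|-|Z|\le8$. Here $Z$ is the set of edges that a covering walk uses an odd number of times.

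Since $\mathcal H_8$ is branch-closed, its 1-hard branches are its members anchored at a non-cut vertex of degree at least two. The table lists all cyclic members, with the number of orbits of such vertices in parentheses. A dot denotes gluing at one vertex. The graph $\theta_{a,b,\dots}$ joins two vertices by internally disjoint paths of the given lengths.

| Vertices | Graphs | Branches |
|---|---|---|
| 3 | $C_3$ (1) | 1 |
| 4 | $C_4$ (1); paw (1); $\theta_{1,2,2}$ (2); $K_4$ (1) | 5 |
| 5 | $C_3$ with two tree edges (1, 1, 1); $C_4$ with a pendant edge (2); $C_5$ (1); $\theta_{1,2,2}$ with a pendant edge (2, 2); $\theta_{1,2,3}$ (3); $K_{2,3}$ (2); $C_3\cdot C_3$ (1); the cone over the 4-vertex path (3); $\theta_{1,2,2,2}$ (2) | 21 |
| 6 | $C_4$ with two tree edges (2, 2, 1, 1); $C_5$ with a pendant edge (2); $C_6$ (1); $\theta_{1,3,3}$ (2); $\theta_{1,2,4}$ (4); $C_3\cdot C_3$ with a pendant edge (1, 2); two triangles joined by an edge (1); $C_3\cdot C_4$ (3); $K_{2,4}$ (2); $\theta_{1,2,2,3}$ (3) | 27 |
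| 7 | $C_6$ with a pendant edge (3); $C_7$ (1); $C_3\cdot C_5$ (3); $C_4\cdot C_4$ (2) | 9 |
| 8 | $C_8$ (1) | 1 |

There are 64 branches, and
$$W_1=2\cdot1+3\cdot5+4\cdot21+5\cdot27+6\cdot9+7\cdot1=297.$$
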